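# Optimal thresholding of piecewise smooth images in a stable edge-adapted multiresolution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arandiga, Cohen, Donat, Dyn and Matei conjectured that the $N$ largest $L^2$-normalized coefficients of their ENO-EA transform approximate a piecewise $C^s$ image with $C^2$ edges, $s\ge2$, at the rate $N^{-1}$ in $L^2$. We show that this fails for $2\le s<3$. We then construct a local, non-redundant cell-average transform of arbitrary order, with a large fixed refinement factor, for which thresholding is optimal once the coefficients are ranked with a local weight. For periodic piecewise $C^s$ images whose $C^r$ edges meet at finitely many corners or junctions of non-zero angles, with $s\ge1$ and $1<r\le s+1$, the inverse transform of $N$ coefficients has $L^p$ error $\mathcal O(N^{-\min\{s/2,\,r/p\}})$, $1\le p<\infty$. A lower bound on the jump is assumed only when $r>p+1$. No geometrical information is encoded, and no local cell-average transform has a better rate.

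## 1. Introduction

### 1.1 Background and motivation

The best $N$-term wavelet approximation of an image with edges has in general an $L^2$ error of order $N^{-1/2}$, however smooth the edges are. Several representations do better:

- Curvelets [4] reach $N^{-1}$, up to a logarithm, for $C^2$ edges.
- Bandlets [15, 16] and surflets [5] also exploit smoother edges. They rely on a geometry which is optimized for each image and transmitted with the coefficients.
- The ENO-EA transform of Arandiga, Cohen, Donat, Dyn and Matei [3] infers the edges from the coarser cell averages, so that nothing but coefficients is transmitted.

For piecewise $C^s$ images with piecewise $C^2$ edges, $s\ge2$, it is proved in [3] that the ENO-EA coefficients are in $w\ell^{2/3}$, and that reconstruction on an adaptive partition of $N$ cells has $L^2$ error $\mathcal O(N^{-1})$. Three issues are left open there. The same rate is only conjectured for the $N$ largest coefficients. The transform is not known to be stable on these images. Finally, the rate does not improve for smoother edges. The present paper addresses these three issues.

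### 1.2 The multiresolution framework

We use the framework of Harten [14]. All images are 1-periodic in both variables, and global norms and cardinalities refer to one period. Let $K\ge2$ be a power of two. The *cells* of level $j\ge0$ are the squares of the grid of step $h=K^{-j}$. Each has $K^2$ *children* at level $j+1$. We denote by $A_jf$ the piecewise constant function given by the averages of $f$ on the cells of level $j$.

A *reconstruction* $\mathcal R_j$ maps such piecewise constant data $v$ to a function satisfying $A_j\mathcal R_jv=v$. It is *local* if its restriction to a cell depends only on the data within a fixed number of cells. To each cell of level $j$ we attach the $K^2-1$ Haar wavelets $\psi_\lambda$, normalized in $L^2$, which are supported in the cell and constant on its children. We write $|\lambda|=j$ and define

$$d_\lambda:=\langle f-\mathcal R_jA_jf,\psi_\lambda\rangle. \tag{1}$$

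Given a set $\Lambda$ of retained indices, the inverse transform computes

$$v^0=A_0f,\qquad v^{j+1}=A_{j+1}\mathcal R_jv^j+\sum_{\lambda\in\Lambda,\ |\lambda|=j}d_\lambda\psi_\lambda , \tag{2}$$

and we put $f_\Lambda:=\lim v^j$ when this limit exists. If all indices are retained, then $v^j=A_jf$. Otherwise the nonlinear operator $\mathcal R_j$ acts on perturbed data at infinitely many levels, which is the source of the difficulty. The case $K=2$ is that of [3]. The case $K=2^m$ amounts to a dyadic transform whose reconstruction is renewed every $m$ levels.

### 1.3 Earlier nonlinear reconstruction techniques

Reconstruction at a single scale has progressed since [3]. Amat, Levin, Ruiz-Álvarez and Yáñez [2] obtain third order accuracy for a smooth edge with non-vanishing jump. Cohen, Dolbeault, Mula and Somacal [6] derive recovery bounds from an *inverse stability* inequality, which they establish for half-planes. Cohen, Mula and Somacal [9] reach arbitrary order for characteristic functions of smooth domains. These works do not study the recursion (2).

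The stability of nonlinear multiscale transforms is studied in [1, 7, 12, 13], by means of contraction properties of difference schemes or by perturbation of linear schemes. We know of no result of this kind that gives optimal thresholding rates for a bivariate scheme with subcell resolution of curved edges.

### 1.4 Objectives and outline of the paper

Moving an edge by $h^2$ inside a cell changes the coefficients of that cell by $\mathcal O(h^2)$, but changes the image by about $h^{3/2}$ in $L^2$. The usual normalization therefore underrates edges. Theorem 3 turns this observation into a counterexample to the conjecture of [3]: for $s=2$, no rate $N^{-\alpha}$ with $\alpha>3/4$ holds.

For approximation in $L^p$ we rank the coefficients of a cell $Q$ of side $h$ by

$$c_\lambda:=\big(h\,|d_\lambda|\,W(Q)^{p-1}\big)^{1/p}, \tag{3}$$

where $W(Q)$ is the uniform distance from $f$ to the polynomials of a fixed degree on a neighborhood of $Q$. For $p=1$ there is no weight. The weight serves only to choose $\Lambda$ and is not used in (2).

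Theorem 1 bounds the error of thresholding the $c_\lambda$ in our transform for every bounded image. Theorem 2 deduces the rate $N^{-\min\{s/2,r/p\}}$ under the assumptions given in the abstract. In $L^2$ this is $N^{-1}$ for $s=r=2$ and $N^{-3/2}$ for $s=r=3$, with no condition on the jump. It is $N^{-r/2}$ for every $s=r$ when the jump is non-degenerate. The transform depends only on upper bounds for $s$, $r$ and $p$.

We borrow the use of inverse stability from [6, 9], the adaptive partitions from [10], the graded trees from [8], and the count over three types of cells from [3]. Two further ingredients give stability. The detection tests of [3] are replaced by a Lipschitz map onto a family of curved edges which is closed under refinement. The local reconstructions are then assembled along circular seams, which a nearly straight edge cannot follow.

The identification of edges is described in §2 and the reconstruction in §3. The approximation results are proved in §4. The counterexample and the optimality of the rate (Theorem 4) are in §5.

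## 2. The identification mechanism

Fix $n\ge1$ and let $\mathbb P$ be the space of bivariate polynomials of total degree at most $n$, with any fixed norm. The letter $C$ denotes a constant which may change at each occurrence. Until $K$ is fixed in §3.3, no constant depends on $K$.

### 2.1 Spiral images

We identify $\mathbb R^2$ with $\mathbb C$. A *spiral of scale $\ell$ based at $z_0$* is a curve

$$\gamma(t)=z_0+\int_0^te^{i\theta(t')}dt',\qquad |t|\le\ell/2,$$

where $\theta$ is a real polynomial of degree at most $n-1$ with $|\theta^{(k)}(0)|\le\ell^{-k}$ for $k\ge1$. Since $|\theta(t)-\theta(0)|\le e^{1/2}-1$, the spiral is a graph over its tangent at $z_0$ and splits the disc $B(z_0,\ell/10)$ in two. We call $\Omega$ the part on its left.

Let $G$ be a closed square of diameter at most $\ell/10$. The set $V(G,\ell)$ of *spiral images* consists of the restrictions to $G$ of the polynomials of $\mathbb P$ and of the functions

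$$u=a+q\chi_\Omega,\qquad a,q\in\mathbb P .$$

Here the spiral has scale $\ell$ and is based at some $z_0\in G$, and we require $q(z_0)>0$ and $|\partial^kq(z_0)|\le\ell^{-|k|}q(z_0)$ for all multi-indices $k$.

This family is stable under addition of polynomials. It is also stable under restriction to a square $G'\subset G$:

$$V(G,\ell)|_{G'}\subset V(G',\ell')\quad\text{if }\ 10\operatorname{diam}G'\le\ell'\le\ell/2. \tag{4}$$

Indeed, if the spiral misses $G'$, then $u$ is a polynomial there. Otherwise we move the base to a point $z_1=\gamma(t_1)\in G'$, for which $|t_1|\le\ell/7$. Taylor's formula gives

$$|\theta^{(k)}(t_1)|\le e^{1/7}\ell^{-k},\qquad |\partial^kq(z_1)|\le e^{1/7}\ell^{-|k|}q(z_0),\qquad q(z_1)\ge(2-e^{1/7})q(z_0),$$

which implies the required bounds at scale $\ell/2$.

### 2.2 Identification from cell averages

Up to the end of §3.1 we work on the unit grid with a cell centered at the origin. We write $A$ for the averaging operator and $S_k:=[-k-\frac12,k+\frac12]^2$.

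Let $\zeta$ collect the following parameters:

- an angle $\theta_0=\theta(0)\in\mathbb R/2\pi\mathbb Z$;
- an offset $\beta$, which defines the base point $z_0=i\beta e^{i\theta_0}$;
- the numbers $\kappa_k=\theta^{(k)}(0)$, $1\le k\le n-1$;
- the derivatives $\partial^kq(0)$, $|k|\ge1$, of a polynomial $q\in\mathbb P$ with $q(0)=1$.

We set $g_\zeta:=q\chi_\Omega$. Let $Z(D,\varepsilon)$ be the set of $\zeta$ with $|\beta|\le D$ whose parameters of the last two kinds lie in $[-\varepsilon,\varepsilon]$. It is the product of a circle and a box, and $|\zeta-\zeta'|$ denotes its natural distance. For small $\varepsilon$, the function $g_\zeta$ is defined on any prescribed bounded set. There the curve tends to its tangent at $z_0$, and $q$ tends to 1, as $\varepsilon\to0$.

**Lemma 1** *For each $D>0$ there exist an integer $M(D)$ and constants $\varepsilon(D)>0$ and $C$ such that, for all $\zeta,\zeta'\in Z(D,\varepsilon(D))$, $\delta,\delta'\ge0$ and $a\in\mathbb P$,*

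$$|\delta-\delta'|+\delta|\zeta-\zeta'|\le C\,\|A(a+\delta g_\zeta-\delta'g_{\zeta'})\|_{L^\infty(S_{M(D)})}. \tag{5}$$

**Proof:** Call $\mu$ the norm on the right, and use primes for the objects attached to $\zeta'$. There is a unit vector $e$ making an angle at least $\pi/4$ with the tangent lines at both base points. Take two blocks of $(n+1)\times(n+1)$ cells, containing $Re$ and $-Re$ respectively. If $R=R(n,D)$ is large and $\varepsilon$ is small, the blocks avoid both curves and lie on opposite sides of each. We take $M(D)$ so that $S_{M(D)}$ contains them. The norm of a polynomial of $\mathbb P$ is controlled by its averages on such a block.

If $\Omega$ and $\Omega'$ contain different blocks, we obtain $\|a+\delta q\|+\|a-\delta'q'\|\le C\mu$. Evaluation at the origin gives $\delta+\delta'\le C\mu$, and (5) follows.

If they contain the same block, say the one at $Re$, then $\|a\|+\|\delta q-\delta'q'\|\le C\mu$. Hence

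$$|\delta-\delta'|+\delta\|q-q'\|+\delta\|A(q(\chi_\Omega-\chi_{\Omega'}))\|_{L^\infty(S_{M(D)})}\le C\mu .$$

Writing $\xi=(\theta_0,\beta,\kappa)$, it remains to prove that for small $\varepsilon$

$$|\xi-\xi'|\le C\|A(q(\chi_\Omega-\chi_{\Omega'}))\|_{L^\infty(S_{M(D)})}. \tag{6}$$

Suppose that this fails. There is then a sequence of such configurations with $\varepsilon\to0$ along which the norm in (6), divided by $|\xi-\xi'|$, tends to zero. We may assume that $e$, $\xi$ and $\xi'$ converge. Take orthonormal coordinates $(x,y)$ whose second axis is the limit of $e$. Over $I=[0,5n+4]$, the sets $\Omega,\Omega'$ are epigraphs of functions $\phi_\xi,\phi_{\xi'}$, bounded in terms of $n$ and $D$. We take $M(D)$, beforehand, so large that $S_{M(D)}$ contains all cells meeting the region between such graphs.

Along a subsequence, $(\phi_\xi-\phi_{\xi'})/|\xi-\xi'|$ converges uniformly on $I$ to a non-zero polynomial $P$ of degree at most $n$. If the limits of $\xi$ and $\xi'$ differ, this holds because the limiting graphs are distinct lines. If they agree, we may assume that $(\xi-\xi')/|\xi-\xi'|$ tends to a unit vector $(\dot\theta_0,\dot\beta,\dot\kappa)$. Since $\phi_\xi(x)$ is smooth in $(\xi,x)$, the quotient tends to the derivative in this direction at a straight line. Up to a non-zero factor and an affine change of variable, this derivative is the normal displacement

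$$\dot\beta+\dot\theta_0t+\sum_{k=1}^{n-1}\dot\kappa_k\frac{t^{k+1}}{(k+1)!},$$

which is not identically zero.

One of the intervals $[5k,5k+4]$, $0\le k\le n$, contains no zero of $P$. Let $J$ be its central subinterval of length one. The cells meeting the region between the graphs over $J$ lie over $[5k,5k+4]$. Far enough in the sequence, $\chi_\Omega-\chi_{\Omega'}$ does not change sign on these cells, and $q\ge1/2$. The sum of their absolute averages is thus at least $\frac12\int_J|\phi_\xi-\phi_{\xi'}|$. After division by $|\xi-\xi'|$, this lower bound tends to $\frac12\int_J|P|>0$, a contradiction. ◇

### 2.3 Extension to arbitrary data

An edge which only clips the stencil cannot be identified, so we fade out distant edges. Set $D_0=2n+1$, so that $S_n\subset B(0,D_0)$. Choose successively:

1. $D_1\ge D_0+1$ such that $S_{M(D_0+1)}\subset B(0,D_1)$;
2. an integer $M\ge\max\{D_1,M(D_1)\}$;
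3. $\varepsilon\le\min\{\varepsilon(D_0+1),\varepsilon(D_1)\}$, small enough for $g_\zeta$ to be defined on $S_M$ when $\zeta\in Z:=Z(D_1,\varepsilon)$, and for the requirements of §3.1;
4. $\ell_0\ge10\operatorname{diam}S_{M+2}$, large compared with $1/\varepsilon$.

We write $\|v\|$ for the maximum norm of data on $S_M$. Call $u\in V(S_M,\ell_0)$ *near* if it has a representation whose spiral meets the closed disc $B(0,D_1)$. Moving the base to a point of the spiral closest to the origin, we can then write $u=a+\delta g_\zeta$, where $\delta>0$, $\zeta\in Z$, and $|\beta|$ is the distance from the origin to the curve. Every other $u$ is a polynomial on $B(0,D_1)$.

Write $\zeta=(\theta_0,b)$ with $b$ in the box. Define

$$H(u):=\min\{1,(D_0+1-|\beta|)_+\}\;\delta\,(e^{i\theta_0},b)$$

if $u$ is near, and $H(u):=0$ otherwise. There is a constant $L$ such that

$$|H(u)-H(u')|\le L\|Au-Au'\|,\qquad u,u'\in V(S_M,\ell_0).$$

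If both images are near, this follows from Lemma 1 with $D=D_1$. If $H(u)\ne0$ and $u'$ is not near, it follows from Lemma 1 with $D=D_0+1$ and $\delta'=0$. Up to symmetry, both values vanish in the remaining cases.

We extend each real component of $H$ to all data by McShane's formula [17],

$$\bar H_k(v):=\inf_{u\in V(S_M,\ell_0)}\{H_k(u)+L\|v-Au\|\}. \tag{7}$$

Then $\bar H$ is Lipschitz and $\bar H(Au)=H(u)$. Write $\bar H(v)=(w,y)$ with $w\in\mathbb C$, and put $\delta(v):=|w|$. If $w\neq0$, let $\zeta(v)\in Z$ consist of $\arg w$ and of the projection $b(v)$ of $y/|w|$ onto the box. If $w=0$, let $\zeta(v)$ be a fixed point of $Z$.

The vector $\delta(v)b(v)$ is obtained by clipping each component of $y$ at a fixed multiple of $|w|$, so it is Lipschitz in $v$. Consequently

$$|\delta(v)-\delta(v')|+\delta(v)|\zeta(v)-\zeta(v')|\le C\|v-v'\|. \tag{8}$$

## 3. The reconstruction procedure

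### 3.1 Reconstruction around one cell

Let $\Pi v\in\mathbb P$ be the polynomial whose averages fit $v$ on $S_n$ in the least-squares sense. The map $\Pi$ is linear and $\Pi Aa=a$ for $a\in\mathbb P$. We define

$$\Phi(v):=\Pi v+\delta(v)\big(g_{\zeta(v)}-\Pi Ag_{\zeta(v)}\big). \tag{9}$$

For a Borel set $G\subset S_n$, let $|G|$ be its area, and let $\operatorname{len}(G)$ be the supremum of the lengths of its intersections with the curves of parameter $\zeta\in Z$. Since these curves are nearly straight, $\operatorname{len}(G)\le C\operatorname{diam}G$. Moreover, for $\varrho\le1$,

$$\operatorname{len}(G)\le C\sqrt\varrho\quad\text{if $G$ lies within distance $\varrho$ of a circle of radius 1.} \tag{10}$$

To see this, let $z_1$ be the center of the circle and $F(t)=|\gamma(t)-z_1|^2$. Only a bounded range of $t$ and $z_1$ matters. For small $\varepsilon$ we have $F''=2+2\langle\gamma-z_1,\gamma''\rangle\ge1$ in this range. The set where $|F-1|\le3\varrho$ therefore has measure at most $C\sqrt\varrho$.

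**Lemma 2** *For all data $v,v'$:*

*(i) $\Phi(Au)=u$ on $S_1$ for every $u\in V(S_M,\ell_0)$;*

*(ii) $\Phi(v)\in V(S_1,100)$;*

*(iii) $\|\Phi(v)-a\|_{L^\infty(S_1)}\le C\|v-Aa\|$ for every $a\in\mathbb P$;*

*(iv) $\|\Phi(v)-\Phi(v')\|_{L^1(G)}\le C(|G|+\operatorname{len}(G))\|v-v'\|$ for every Borel set $G\subset S_1$.*

**Proof:** If $u=a+\delta g_\zeta$ is near with $|\beta|\le D_0$, then $\delta(Au)=\delta$ and $\zeta(Au)=\zeta$, which gives (i). Otherwise $u$ is a polynomial on $S_n$, equal there to $\Pi Au$. In that case either $\delta(Au)=0$, or $\zeta(Au)=\zeta$ and the curve misses $S_n$. The second term of (9) then vanishes on $S_n$, and (i) holds again.

For (ii), the function $\Phi(v)$ is a polynomial on $S_1$ unless $\delta(v)>0$ and its curve meets $S_1$. In that case we move the base into $S_1$. The derivatives of $\theta$ and $q$ are $\mathcal O(\varepsilon)$ there and $q$ is close to 1, so it suffices that $\varepsilon$ be small.

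Property (iii) follows from (9), since $\delta(Aa)=0$ and hence $\delta(v)\le C\|v-Aa\|$.

For (iv), join $\zeta$ to $\zeta'$ by a shortest path in $Z$, and let $\gamma_\sigma$, $0\le\sigma\le1$, be the corresponding curves. Every point of $S_n$ in $\Omega\triangle\Omega'$ lies on one of them, and $|\partial_\sigma\gamma_\sigma|\le C|\zeta-\zeta'|$ in the relevant range of $t$. For $G\subset S_n$, the area formula gives

$$|G\cap(\Omega\triangle\Omega')|\le\int_0^1\!\!\int\chi_G(\gamma_\sigma(t))\,|\partial_\sigma\gamma_\sigma(t)|\,dt\,d\sigma\le C\operatorname{len}(G)|\zeta-\zeta'| .$$

Thus $\|g_\zeta-g_{\zeta'}\|_{L^1(G)}\le C(|G|+\operatorname{len}(G))|\zeta-\zeta'|$. In particular $\zeta\mapsto\Pi Ag_\zeta$ is Lipschitz. We conclude by (8) and (9). ◇

### 3.2 Assembling the local reconstructions

We return to the cells of level $j$, of side $h$, and assume $K\ge\ell_0$. Let $S_k(Q)$ be the square of $(2k+1)^2$ cells centered at $Q$, and let $\Phi_Q$ be the operator $\Phi$ translated and scaled to $Q$.

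The open discs $B_Q$ of radius $h$ concentric with the cells cover the plane. We order the cells lexicographically and define the tiles

$$T_Q:=B_Q\setminus\bigcup_{P<Q}B_P\ \subset S_1(Q).$$

They form a periodic partition of the plane. Our reconstruction is

$$\mathcal G_jv:=\sum_Q\Phi_Q(v)\chi_{T_Q},\qquad \mathcal R_jv:=\mathcal G_jv+(v-A_j\mathcal G_jv). \tag{11}$$

It satisfies $A_j\mathcal R_jv=v$. Its restriction to $S_1(Q)$ depends only on the data in the *influence set* $Q^*:=S_{M+2}(Q)$. We put

$$\|v\|_Q:=\|v\|_{L^\infty(Q^*)},\qquad V(Q):=V(Q^*,2\ell_0h).$$

If $Q'$ is a child of $Q$, then $Q'^*\subset S_1(Q)$. If $P$ is a cell of finer level than $Q$ and $P^*\subset Q^*$, then $V(Q)|_{P^*}\subset V(P)$ by (4).

**Lemma 3** *There is $C_0\ge1$, independent of $K$, such that for all cells $Q$ of level $j$, all data $v,v'$, and all $u\in V(Q)$ and $a\in\mathbb P$,*

$$\|\mathcal R_jv-a\|_{L^\infty(S_1(Q))}\le C_0\|v-A_ja\|_Q, \tag{12}$$

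$$\|\mathcal R_jv-u\|_{L^1(S_1(Q))}\le C_0h^2\|v-A_ju\|_Q, \tag{13}$$

$$\|A_{j+1}(\mathcal R_jv-\mathcal R_jv')\|_{L^\infty(S_1(Q))}\le C_0K\|v-v'\|_Q. \tag{14}$$

**Proof:** We scale to $h=1$. Only the tiles of the 25 cells of $S_2(Q)$ are involved. Estimate (12) follows from Lemma 2 (iii).

Lemma 2 (iv) gives $\|\mathcal G_jv-\mathcal G_jv'\|_{L^1(S_1(Q))}\le C\|v-v'\|_Q$. The correction terms in (11) therefore differ by at most $C\|v-v'\|_Q$ on $S_1(Q)$. By (4) and Lemma 2 (i), we have $\mathcal G_jA_ju=u$ on $S_1(Q)$. Taking $v'=A_ju$ gives (13).

Finally, a cell $G$ of level $j+1$ has $|G|=K^{-2}$ and $\operatorname{len}(G)\le C/K$. Applying Lemma 2 (iv) to it and dividing by $|G|$ gives (14). ◇

### 3.3 Reconstruction without details

We measure the distance from the data to the spiral images by

$$\rho_Q(v):=h^2\inf_{u\in V(Q)}\|v-A_ju\|_Q .$$

The next result shows that prediction contracts this distance, whatever the data. This is where the shape of the tiles is used.

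**Lemma 4** *After enlarging $C_0$ independently of $K$, we have*

$$\sum_{Q'\text{ child of }Q}\rho_{Q'}(A_{j+1}\mathcal R_jv)\le C_0K^{-1/2}\rho_Q(v).$$

**Proof:** Scale to $h=1$, fix $u\in V(Q)$ and let $\mu=\|v-A_ju\|_Q$. By the previous proof, the correction $v-A_j\mathcal G_jv$ is bounded by $C\mu$ on $S_1(Q)$. We distinguish three kinds of children.

*Case 1. The set $Q'^*$ meets none of the circles $\partial B_P$ and is contained in $Q$.* It then lies in a single tile $T_P$, and $\mathcal R_jv$ equals $\Phi_P(v)$ plus a constant on it. By Lemma 2 (ii) and (4), this function is in $V(Q')$. Hence $\rho_{Q'}=0$.

*Case 2. The set $Q'^*$ meets no circle but is not contained in $Q$.* We still have $\Phi_P(v)\in V(Q')$, and comparison with this function gives $\rho_{Q'}\le CK^{-2}\mu$. There are at most $CK$ such children, so they contribute at most $C\mu/K$.

*Case 3. The set $Q'^*$ meets a circle.* Comparison with $u$ gives $\rho_{Q'}\le\|\mathcal R_jv-u\|_{L^1(Q'^*)}$. The sets $Q'^*$ have bounded overlap. Their union $U$ lies within distance $C/K$ of a bounded number of unit circles. By Lemma 2 (i), (iv) and (10), the total contribution is at most

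$$C\|\mathcal G_jv-\mathcal G_jA_ju\|_{L^1(U)}+C|U|\mu\le CK^{-1/2}\mu .$$

We conclude by taking the infimum over $u$. ◇

We now fix $p_0\in[1,\infty)$ and a power of two

$$K\ge\max\{\ell_0,\,4C_0^{2p_0}\}. \tag{15}$$

This completes the definition of the transform. From here to the end of §4 we assume $1\le p\le p_0$, and constants may depend on $n$, $p_0$ and $K$. For $p=1$, factors with exponent $p-1$ or $1-p$ are read as 1.

**Lemma 5** *Let $Q$ have level $j$, and suppose that $v^{i+1}=A_{i+1}\mathcal R_iv^i$ on $S_1(Q)$ for all $i\ge j$. Then $v^i$ converges in $L^p(Q)$ to a function $v^\infty$, and for every $a\in\mathbb P$*

$$\|v^\infty-\mathcal R_jv^j\|_{L^p(Q)}^p\le C\rho_Q(v^j)\,\|v^j-A_ja\|_Q^{p-1}.$$

**Proof:** Put $F_i=\mathcal R_iv^i$. Let $P\subset Q$ be a cell of level $i$ and $u\in V(P)$. For a child $P'$ of $P$, (13) gives

$$\|F_{i+1}-u\|_{L^1(P')}\le C_0|P'|\,\|A_{i+1}(F_i-u)\|_{P'}\le C_0\|F_i-u\|_{L^1(P'^*)}.$$

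We sum over $P'$, apply (13) to $P$ and optimize $u$. This yields $\|F_{i+1}-F_i\|_{L^1(P)}\le C\rho_P(v^i)$. Summing over $P$ and iterating Lemma 4, we find

$$\|F_{i+1}-F_i\|_{L^1(Q)}\le C(C_0K^{-1/2})^{i-j}\rho_Q(v^j).$$

Iterating (12) along the descendants of $Q$ gives

$$\|F_i-a\|_{L^\infty(Q)}\le C_0^{i-j+1}\|v^j-A_ja\|_Q .$$

By (15) we have $C_0^pK^{-1/2}\le1/2$, and therefore

$$\|F_{i+1}-F_i\|_{L^p(Q)}^p\le C2^{j-i}\rho_Q(v^j)\|v^j-A_ja\|_Q^{p-1}.$$

So $F_i$ converges in $L^p(Q)$, with the stated bound. The operators $A_i$ are contractions of $L^p(Q)$ which converge strongly to the identity. Hence $v^{i+1}=A_{i+1}F_i$ has the same limit. ◇

## 4. Approximation results

### 4.1 Local accuracy

For a bounded image $f$ and a cell $Q$ of level $j$, define

$$W(Q):=\inf_{a\in\mathbb P}\|f-a\|_{L^\infty(Q^*)},\qquad E(Q):=\inf_{u\in V(Q)}\|f-u\|_{L^1(Q^*)},$$

and $\sigma(Q):=\big(E(Q)W(Q)^{p-1}\big)^{1/p}$. This $W(Q)$ is the weight in (3). Clearly $E(Q)\le Ch^2W(Q)$. The three quantities are *monotone*: they do not increase when $Q$ is replaced by a finer cell $P$ with $P^*\subset Q^*$.

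Let $v$ be data of level $j$ and $\mu=\|A_jf-v\|_Q$. By (12) and (13),

$$\rho_Q(v)+\|f-\mathcal R_jv\|_{L^1(Q)}\le C(E(Q)+h^2\mu), \tag{16}$$

$$\inf_{a\in\mathbb P}\|v-A_ja\|_Q+\|f-\mathcal R_jv\|_{L^\infty(Q)}\le C(W(Q)+\mu). \tag{17}$$

We take $v=A_jf$ and use $\|\psi_\lambda\|_{L^\infty}\le K/h$. The coefficients attached to $Q$ then satisfy

$$h|d_\lambda|\le CE(Q),\qquad |d_\lambda|\le ChW(Q),\qquad c_\lambda\le C_1\sigma(Q), \tag{18}$$

for a fixed constant $C_1$. For $\eta>0$ we define

$$\mathcal T_\eta:=\{Q\,;\ C_1\sigma(Q)\ge\eta\}.$$

This set is a tree by monotonicity. It is finite since $\sigma(Q)^p\le Ch^2\|f\|_{L^\infty}^p$.

### 4.2 Stability under thresholding

**Theorem 1** *Let $f$ be bounded and periodic, $1\le p\le p_0$ and $\eta>0$. Suppose that $\{\lambda\,;\,c_\lambda>\eta\}\subset\Lambda\subset\{\lambda\,;\,c_\lambda\ge\eta\}$. Then the recursion (2) with the reconstruction (11) converges in $L^p$, and*

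$$\#\Lambda\le K^2\,\#\mathcal T_\eta,\qquad \|f-f_\Lambda\|_{L^p}^p\le C\eta^p(1+\#\mathcal T_\eta),$$

*with $C$ independent of $f$ and $\eta$.*

**Proof:** By (18), every retained coefficient is attached to a cell of $\mathcal T_\eta$. This gives the first bound. For the second, put

$$e^j:=A_jf-v^j,\qquad t(Q):=\eta^p|Q|^{-1}W(Q)^{1-p}\in(0,\infty].$$

Let $b(P)$ be the maximum norm of the sum of the discarded terms $d_\lambda\psi_\lambda$ attached to a cell $P$. By (3) we have $b(P)\le K^3t(P)$, and by (18) we have $b(P)\le CW(P)$. Taking the geometric mean of these bounds with exponents $1/p$ and $1-1/p$ when $W(P)>0$, we get in all cases

$$b(P)\le C\eta|P|^{-1/p}. \tag{19}$$

If $Q$ has level $j$ and $Q'$ is a child of $Q$, then (2) and (14) give

$$\|e^{j+1}\|_{Q'}\le C_0K\|e^j\|_Q+\max_Pb(P), \tag{20}$$

where $P$ runs over the cells of level $j$ in $S_1(Q)$.

*Step 1. The error on the averages.* We claim that

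$$\|e^j\|_Q\le2K\,t(Q)\quad\text{for every cell $Q$ of level $j$.} \tag{21}$$

This holds for $j=0$ since $e^0=0$. Each cell $P$ in (20), including $Q$, satisfies $Q'^*\subset P^*$. Hence $W(Q')\le W(P)$ and $t(P)\le K^{-2}t(Q')$. If (21) holds for $Q$, the right side of (20) is thus at most $(2C_0+K)t(Q')\le2Kt(Q')$. This proves the claim.

*Step 2. The cells below the tree.* The maximal cells not in $\mathcal T_\eta$ partition the period, and there are at most $1+K^2\#\mathcal T_\eta$ of them. Let $Q$ be such a cell, of level $j$. Let $Q'$ be one of its children and $\mu=\|e^{j+1}\|_{Q'}$. We claim that

$$\mu\le C\eta|Q'|^{-1/p}. \tag{22}$$

If $j=0$, this follows from (19) and (20). Otherwise the parent $Q^-$ of $Q$ is in $\mathcal T_\eta$, so that $\eta^p\le C|Q^-|W(Q^-)^p$. It follows that $t(Q^-)\le C\eta|Q^-|^{-1/p}$. We obtain (22) from (21) for $Q^-$ and two applications of (19) and (20).

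*Step 3. The error on $Q'$.* Every cell $P\subset S_1(Q')$ of level at least $j+1$ has $P^*\subset Q^*$. By monotonicity it is not in $\mathcal T_\eta$, so it carries no retained coefficient. Lemma 5 therefore applies to $Q'$, and the recursion converges there. Write $E=E(Q')$ and $W=W(Q')$. Lemma 5, (16) and (17) give

$$\|f-f_\Lambda\|_{L^p(Q')}^p\le C(E+|Q'|\mu)(W+\mu)^{p-1}. \tag{23}$$

If $\mu\le W$, the right side is at most $C(\sigma(Q')^p+|Q'|\mu W^{p-1})$. This is at most $C\eta^p$, by (21) and because $Q'\notin\mathcal T_\eta$. If $\mu>W$, then $E\le C|Q'|\mu$, and the right side is at most $C|Q'|\mu^p\le C\eta^p$ by (22). Summing over all $Q'$ completes the proof. ◇

### 4.3 Rates and sparsity for piecewise smooth images

By $C^s$ we mean the functions whose derivatives of order $\lceil s\rceil-1$ are Hölder continuous of exponent $s-\lceil s\rceil+1$. Let $s\ge1$, $r>1$ and $B\ge1$.

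A periodic image $f$ with $\|f\|_{L^\infty}\le B$ belongs to $\mathcal E^{s,r}(B)$ if it has an edge set $\Gamma$, made of at most $B$ arcs of total length at most $B$, and a set $X$ of at most $B$ vertices, with the following properties.

1. On every square which misses $\Gamma$, we have $\|f\|_{C^s}\le B$.
2. Let $z\in\Gamma\setminus X$ and $\varrho(z)=\min\{1,\operatorname{dist}(z,X)\}$. On the disc of center $z$ and radius $\varrho(z)/B$, in suitable orthonormal coordinates centered at $z$,
$$f=f_0+f_1\chi_{\{y>\phi(x)\}},\qquad \phi(0)=\phi'(0)=0,$$
where $\|f_0\|_{C^s}$, $\|f_1\|_{C^s}$ and $\|\phi\|_{C^r}$ are at most $B$.

Corners and T-junctions with non-zero angles are thus allowed, and the jump may vanish anywhere. We write $f\in\mathcal E^{s,r}_+(B)$ if in addition $|f_1(z)|\ge\varrho(z)/B$ in the second property. The jump may then still vanish linearly at the vertices.

**Theorem 2** *Let $1\le p\le p_0$, $1\le s\le n+1$ and $1<r\le\min\{s+1,n+1\}$. Set*

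$$\alpha=\min\Big\{\frac s2,\frac rp\Big\}\ \text{ if }f\in\mathcal E_+^{s,r}(B),\qquad \alpha=\min\Big\{\frac s2,\frac rp,1+\frac1p\Big\}\ \text{ if only }f\in\mathcal E^{s,r}(B).$$

*Let $\Lambda_N$ index $N\ge1$ largest values of $c_\lambda$, with ties broken arbitrarily. Then*

$$\|f-f_{\Lambda_N}\|_{L^p}\le CN^{-\alpha}. \tag{24}$$

*Moreover, with $1/\tau=\alpha+1/p$,*

$$\#\{\lambda\,;\ \|d_\lambda\psi_\lambda\|_{L^p}\ge\eta\}\le C\eta^{-\tau},\qquad\eta>0. \tag{25}$$

*The constants depend only on the transform and on $p,s,r,B$.*

**Proof:** Put $\bar r=r$ for the first class and $\bar r=\min\{r,p+1\}$ for the second, so that $\alpha=\min\{s/2,\bar r/p\}$. Let $C_2$ be a large constant. As in [3], we separate three types of cells.

*Type 1. The set $Q^*$ misses $\Gamma$.* Taylor's formula gives $W(Q)\le Ch^s$, hence $\sigma(Q)^p\le Ch^{sp+2}$. There are at most $h^{-2}$ such cells at each level.

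*Type 2. The set $Q^*$ contains a point $z\in\Gamma$ with $\varrho(z)\le C_2h$.* We use $\sigma(Q)^p\le Ch^2$. Either $h\ge1/C_2$ or $Q$ is within $Ch$ of a vertex, so there are at most $C$ such cells at each level.

*Type 3. The remaining cells.* There are at most $Ch^{-1}$ of them at each level. Choose $z\in Q^*\cap\Gamma$. For large $C_2$, the step $h$ is small and the representation in the second property holds on $Q^*$. Exchanging the two sides if necessary, we may assume $\delta:=f_1(z)\ge0$. Let $\ell=2\ell_0h\le1$.

The tangent angle of the edge is a $C^{r-1}$ function of arclength, with bounded norm. Its Taylor polynomial at $z$, of degree $\lceil r\rceil-2\le n-1$, defines a spiral of scale $\ell$, because $h$ is small. In $Q^*$ this spiral deviates from the edge by $\mathcal O(h^r)$. The region between the two curves thus has area $\mathcal O(h^{r+1})$.

Suppose that $\delta\ge B\ell$. Let $a$ and $q$ be the Taylor polynomials of $f_0$ and $f_1$ at $z$, of degree $\lceil s\rceil-1$. Then $|\partial^kq(z)|\le B\le\ell^{-|k|}\delta$ for $|k|\ge1$, so $a+q\chi_\Omega\in V(Q)$. Hence $E(Q)\le C(h^{s+2}+h^{r+1})$. Since $W(Q)\le B$ and $r\le s+1$, we get $\sigma(Q)^p\le Ch^{r+1}$.

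Suppose that $\delta<B\ell$. Then $f$ is within $Ch$ of a constant on $Q^*$, and $\sigma(Q)^p\le Ch^{p+2}$. For large $C_2$ this case does not occur in $\mathcal E^{s,r}_+(B)$, where $\delta\ge C_2h/B$.

For type 3 we therefore always have $\sigma(Q)^p\le Ch^{\bar r+1}$.

The tree $\mathcal T_\eta$ is empty unless $\eta\le C$. For such $\eta$, summing over the steps $h=K^{-j}$ gives

$$1+\#\mathcal T_\eta\le C\Big(1+\sum_{Ch^{sp+2}\ge\eta^p}h^{-2}+\sum_{Ch^2\ge\eta^p}1+\sum_{Ch^{\bar r+1}\ge\eta^p}h^{-1}\Big)\le C\eta^{-\tau}. \tag{26}$$

Thus $\#\{\lambda\,;\,c_\lambda\ge\eta\}\le C\eta^{-\tau}$ for all $\eta>0$. By (18),

$$\|d_\lambda\psi_\lambda\|_{L^p}^p\le Ch^{2-p}|d_\lambda|^p\le Cc_\lambda^p,$$

which proves (25).

Now let $\eta$ be the $(N+1)$-th largest value of $c_\lambda$, so that $\eta\le CN^{-1/\tau}$. If $\eta=0$, all discarded coefficients vanish and $f_{\Lambda_N}=f$. Otherwise Theorem 1 and (26) give

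$$\|f-f_{\Lambda_N}\|_{L^p}^p\le C\eta^{p-\tau}\le CN^{1-p/\tau}=CN^{-p\alpha}.\qquad\diamond$$

**Remark 1** *No weight is needed when $s\ge2r$ and $f\in\mathcal E_+^{s,r}(B)$, with $s$ and $r$ as in Theorem 2. Rank the coefficients by $h|d_\lambda|$, and follow the above proofs with exponent 1. On each cell $Q'$ of Step 3 we have $E+|Q'|\mu\le C\eta$. We also have $W+\mu\le C\|f\|_{L^\infty}$, by (22) and because $Q^-\in\mathcal T_\eta$. Inequality (23) holds for every $p\le p_0$, so $\|f-f_{\Lambda_N}\|^p_{L^p}\le C\eta\,\#\mathcal T_\eta\le CN^{-r}$. A single approximant then has the rate $N^{-r/p}$ in all these norms.*

**Remark 2** *The term $1+1/p$ cannot be removed from the exponent in (25) on $\mathcal E^{s,r}(B)$ for large $B$, whatever the reconstruction. Let $y_0$ be the middle height of a row of level $j$, and let $\vartheta$ be a smooth cutoff of fixed shape, equal to 1 near $y_0$. The two images $\vartheta(y)(y-y_0)\chi_{\{y>y_0\pm h/2\}}$ have the same averages at level $j$. In each cell of the row, one of their coefficients differs by $h^2/4$. One of the images therefore has at least $1/(2h)$ terms of $L^p$ norm at least $h^{1+2/p}/8$. This forces $1/\tau\le1+2/p$.*

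## 5. Test images and lower bounds

In this section $K\ge2$ is any power of two, and $\mathcal R_j$ is any local reconstruction. Fix $\varphi\in C_c^\infty(0,1)$ with $\int\varphi=0$ and $\int_0^{1/2}\varphi\ne0$, and extend it periodically.

### 5.1 Thresholding with the $L^2$ normalization

Let $2\le s<3$. Let $\mathcal F$ be the set of periodic images given on the unit square by

$$f=g+\chi_{\{\phi(x)<y<2/3\}},$$

where $g$ and $\phi$ are periodic and twice continuously differentiable, $\|g\|_{C^s}\le1$, $g$ is supported in $\{3/4\le y\le7/8\}$, and $\|\phi-1/3\|_{C^2}\le1/100$.

We assume that the reconstruction vanishes on a cell when the data vanish on its stencil. We also assume that, for all sufficiently small $h$ and uniformly in $f\in\mathcal F$,

$$\|f-\mathcal R_jA_jf\|_{L^1(Q)}\le Ch^3. \tag{27}$$

For ENO-EA the first assumption is immediate. The second is the case $p=1$ of estimates (61) and (72) of [3], which bound the local $L^p$ error by $Ch^{s+2/p}$ away from the edges and by $Ch^{3/p}$ near a $C^2$ edge. (Adding a constant on each cell to enforce $A_j\mathcal R_jv=v$ affects neither (1) nor the order in (27).) The reconstruction (11) also satisfies both assumptions, by (12), (16) and the bounds on $E(Q)$ in §4.3.

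Let $f_N\in L^2$ be any approximation determined by $A_0f$ and by the $N$ coefficients of largest $|d_\lambda|$, together with their indices. Ties are broken by a fixed enumeration.

**Theorem 3** *Under these assumptions, for every positive sequence $\omega_N\to0$ there is $f\in\mathcal F$ such that*

$$\|f-f_N\|_{L^2}\ge\omega_NN^{-(s+1)/4}$$

*for infinitely many $N$. In particular, the rate $N^{-1}$ conjectured in [3, §4.2] fails for $2\le s<3$.*

**Proof:** Let $I_k=[2^{-k},2^{1-k}]$ and $U_k=I_k\times[3/4,7/8]$ for $k\ge1$. Let $\varepsilon_k=c2^{-k}$ with $c$ small. Given grid steps $h_k,l_k\le2^{-k-3}$ and signs $\sigma_k$, set

$$g=\sum_k\varepsilon_kh_k^s\,\varphi(x/h_k)\varphi(y/h_k)\chi_{U_k},\qquad \phi=\frac13+\sum_k\sigma_k\varepsilon_kl_k^2\,\varphi(x/l_k)\chi_{I_k}.$$

The terms are smooth and the series converge in $C^s$ and $C^2$ respectively, so $f\in\mathcal F$. Below, $c_k$ denotes positive constants which may depend on $k$, but not on the steps or the signs.

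The averages of $f$ at step $h_k$ vanish in $U_k$. For small $h_k$, the reconstruction therefore vanishes on the $N_k=c_kh_k^{-2}$ cells of the concentric rectangle of half the size. Each of these cells has a coefficient of modulus $c_kh_k^{s+1}$.

By (27), all coefficients of cells of side at most $l$ are bounded by $Cl^2$. Let $l_k$ be the largest grid step for which this bound is strictly less than the preceding modulus. Then

$$l_k\ge c_kh_k^{(s+1)/2}\ge c_kN_k^{-(s+1)/4}.$$

The $N_k$ largest coefficients belong to cells of side larger than $l_k$. Hence $f_{N_k}$ is determined by the averages of $f$ at step $l_k$. We take $h_k$ decreasing so fast that $l_k$ decreases and $N_k$ increases.

Over $I_i$, the edge stays within distance less than $l_i/3$ of the line $y=1/3$. It thus stays in one row of step $l_i$, and its perturbation has mean zero in each column. The averages at step $l_i$, and all coarser ones, are therefore independent of $\sigma_i$. It follows that $f_{N_k}$ depends only on $\sigma_1,\dots,\sigma_{k-1}$.

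On $I_k\times[0,1]$, the image depends on no sign other than $\sigma_k$, and its two versions are at $L^2$ distance $c_kl_k$. We can thus choose the signs successively so that

$$\|f-f_{N_k}\|_{L^2}\ge c_kl_k\ge c_kN_k^{-(s+1)/4}.$$

The last constant does not depend on $h_k$. We may therefore take $h_k$ so small at the outset that $\omega_{N_k}\le c_k$. ◇

### 5.2 Optimality of the rate

The last result uses hypercubes of test images, a standard device (see [11]). It applies to every rule for selecting the coefficients.

**Theorem 4** *Let $s\ge1$, $r>1$, $1\le p<\infty$, and let $B$ be large enough. For every local reconstruction there is $c>0$ with the following property. For each $N\ge1$ there is $f\in\mathcal E^{s,r}_+(B)$ such that*

$$\|f-f_\Lambda\|_{L^p}\ge cN^{-\min\{s/2,\,r/p\}}$$

*whenever $\#\Lambda\le N$ and (2) converges in $L^p$.*

**Proof:** Fix a level $j$ and a small constant $c_0$. We use two families in $\mathcal E_+^{s,r}(B)$, each indexed by signs attached to $\nu$ cells of level $j$.

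- In the first, $f=\pm c_0h^s\varphi(x/h)\varphi(y/h)$ on each of the $\nu=h^{-2}$ cells.
- In the second, $f=\chi_{\{\phi(x)<y<2/3\}}$, with $\phi=\frac13\pm c_0h^r\varphi(x/h)$ in each of the $\nu=h^{-1}$ cells meeting $y=1/3$.

On each of these cells, the two versions are at $L^p$ distance $\Delta=ch^{s+2/p}$ in the first family and $\Delta=ch^{(r+1)/p}$ in the second. The averages at level $j$ do not depend on the signs, and hence neither do the coefficients with $|\lambda|<j$.

By locality and summation of a geometric series, a term of level $i$ in (2) influences the later iterates only within distance $CK^{-i}$ of its cell. At most $C\nu$ coefficients with $|\lambda|<j$ can therefore influence our $\nu$ cells. Take the smallest $j$ with $\nu\ge C_3N$, where $C_3$ is large. The number of subsets $\Lambda_0$ of at most $N$ of these coefficients is then at most $(eC\nu/N)^N\le e^{\nu/16}$.

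For fixed $\Lambda_0$, the recursion (2) does not depend on the signs. Call one of the $\nu$ cells *bad* unless the recursion converges on it to a function at $L^p$ distance less than $\Delta/2$ from $f$. Each cell is bad for at least one of its two signs. For independent uniform signs, Hoeffding's inequality bounds by $e^{-\nu/8}$ the probability of having fewer than $\nu/4$ bad cells. Some choice of signs thus gives at least $\nu/4$ bad cells for every $\Lambda_0$.

Take this $f$, and any $\Lambda$ as in the statement. Its elements with $|\lambda|\ge j$ influence at most $CN\le\nu/8$ of the cells. Hence

$$\|f-f_\Lambda\|_{L^p}\ge(\nu/8)^{1/p}\Delta/2 .$$

Since $\nu\le CN$, this is at least $cN^{-s/2}$ for the first family and $cN^{-r/p}$ for the second. ◇

## 6. Conclusions

The thresholding conjecture of [3] is false in its stated range, because the $L^2$ normalization underrates the coefficients which position an edge. With a Lipschitz reconstruction and the ranking (3), the conjectured rate holds for the actual inverse transform. Under the assumptions of Theorem 2, it extends to smoother edges with the best exponent available to a local cell-average transform. The representation remains non-redundant and carries no geometrical side information.

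These results have the following limitations:

1. The positive results concern the reconstruction (11). Whether the original ENO-EA transform satisfies the conjecture for $s\ge3$ is not decided here.
2. The construction is theoretical. Its constants come partly from a compactness argument, $K$ is large, and (7) requires a fixed number of finite-dimensional minimizations per cell. We have made no numerical experiments.
3. Blurred edges, cusps and the Hausdorff distance between graphs are not treated.
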